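# Optimal Lattice Sampling for Motion Planning at Small Stretch Is Governed by Empty Cylinders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample set is $(\delta,\varepsilon)$-complete if its roadmap always contains a path at most $1+\varepsilon$ times as long as the shortest path of clearance $\delta$. Panasoff and Solovey (2025) obtain such sets in $\mathbb R^d$ by scaling a lattice according to its covering radius, which gives order $\varepsilon^{-d}$ samples per connection ball. We determine the asymptotically optimal scale of every lattice, in fixed dimension $d\ge2$ as $\varepsilon\to0$. It is governed by the radius of the largest infinite cylinder that avoids the lattice. The optimal sample complexity is $(\tau+o(1))(2/\varepsilon)^{d/2}$, where $\tau$ is the density of the lattice arrangement of balls of that radius. We compute $\tau$ for $\mathbb Z^d$, $D_d^*$ and $A_d^*$ in all dimensions. In this regime $E_7^*$ and $E_8$ outperform $A_7^*$ and $A_8^*$, and a theorem of Bambah and Woods implies that the face-centered cubic lattice is the best lattice in $\mathbb R^3$. We also show that a union of $d$ lattices attains the optimal order $\varepsilon^{-(d-1)/2}$ among all sample sets, while fewer lattices cannot improve on $\varepsilon^{-d/2}$.

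## I. Introduction

Sampling-based planners search for collision-free motions in a graph whose vertices are sampled configurations and whose edges join nearby samples [1]. Their classical guarantees, such as asymptotic optimality [2], concern the limit of infinitely many samples. Deterministic sampling also permits guarantees at a finite resolution [3].

Tsao et al. [4] formalized one such guarantee as $(\delta,\varepsilon)$-completeness. They proved that it holds for any set that covers space with balls of radius $\delta\varepsilon/\sqrt{1+\varepsilon^2}$. Dayan et al. [5] applied this criterion to the staggered grid. Panasoff and Solovey [6] applied it to the lattices $\mathbb Z^d$, $D_d^*$ and $A_d^*$, and obtained about $\Theta(\Lambda)(2+2/\varepsilon)^d$ samples per connection ball, where $\Theta(\Lambda)$ is the covering density of the lattice $\Lambda$.

Thinner coverings, from Rogers [7] to recent work [8]–[10], reduce the factor $\Theta(\Lambda)$ but do not affect the dependence on $\varepsilon$. Moreover, the covering criterion is only a sufficient condition. It leaves open how coarse a given lattice may be, and whether better coverings really make better roadmaps.

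**Contribution.** We settle both questions for fixed $d$ and $\varepsilon\to0$. Let $f_\Lambda$ be the covering radius of $\Lambda$, and let $g_\Lambda\le f_\Lambda$ be the radius of its largest empty cylinder.

- At the connection radius of [6], the optimal scale of $\Lambda$ is $(1+O(\sqrt\varepsilon))\,\delta\sqrt{2\varepsilon}/g_\Lambda$ (Theorem 1). The scale in [6, Theorem 1] is asymptotic to $\delta\varepsilon/f_\Lambda$.
- We find the exact leading terms of the optimal sample complexity and collision-check complexity, for each lattice and over all lattices (Theorems 2 and 3).
- The same invariant governs very long queries (Theorem 4). A union of lattices improves the exponent $d/2$ only if it has at least $d$ members, and $d$ suffice (Theorem 5).

We also give an explicit, non-asymptotic covering criterion. It permits coarser sample sets than [4]–[6] for every $\varepsilon<2$ (Corollary 1).

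Several ingredients have precedents. The second-order cost of a sideways displacement is familiar from chamfer distances [11] and Euclidean spanners [12]. The number $g_\Lambda$ is the $(d-1)$st covering minimum of Kannan and Lovász [13]. Minimizing the associated density is a problem of G. Fejes Tóth, solved in $\mathbb R^3$ by Bambah and Woods [14] and surveyed in [15]. Point sets that come close to every long segment also arise as dense forests [16] and in billiards with finite horizon [17]. Our main step is to show that $g_\Lambda$ gives the sharp threshold for completeness among arbitrary obstacles.

**Organization.** Section II fixes the model. Section III determines the optimal scale. Sections IV and V treat the two complexity measures. Section VI considers long queries and unions of lattices, and Section VII lists limitations. Two proofs are deferred to the Appendix.

## II. Preliminaries

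We consider a holonomic robot in $\mathbb R^d$, $d\ge2$. A problem consists of a free space $\mathcal C_f\subseteq\mathbb R^d$ and configurations $q_s,q_g\in\mathcal C_f$. Write $\mathcal B_r(p)$ for the closed ball of radius $r$ about $p$, put $\mathcal B_r=\mathcal B_r(0)$, and let $V_d$ be the volume of $\mathcal B_1$.

A path is $\delta$-*clear* if the $\delta$-ball about each of its points lies in $\mathcal C_f$. Let $\mathrm{OPT}_\delta$ be the infimum of the lengths of $\delta$-clear paths from $q_s$ to $q_g$.

### A. Roadmaps and completeness

Let $\mathcal X\subset\mathbb R^d$ be locally finite and let $r>0$. The vertices of the roadmap are the free points of $\mathcal X\cup\{q_s,q_g\}$. Two vertices are adjacent if the segment between them is free and has length at most $r$.

**Definition 1** ([4]). For $\delta,\varepsilon>0$, the pair $(\mathcal X,r)$ is $(\delta,\varepsilon)$-*complete* if, for every problem with $\mathrm{OPT}_\delta<\infty$, the roadmap joins $q_s$ to $q_g$ by a path of length at most $(1+\varepsilon)\mathrm{OPT}_\delta$.

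Increasing $r$ preserves completeness. A set is a $\beta$-*cover* if every point of $\mathbb R^d$ is within $\beta$ of it. The criterion used in [4]–[6] says that a $\beta^*$-cover is complete with radius $r^*$, where
$$r^*=\frac{2\delta(1+\varepsilon)}{\sqrt{1+\varepsilon^2}},\qquad \beta^*=\frac{\varepsilon\, r^*}{2(1+\varepsilon)}=\frac{\delta\varepsilon}{\sqrt{1+\varepsilon^2}}.$$
Our bounds are expressed through the larger parameter
$$\sigma:=\sqrt{(1+\varepsilon)^2-1}=\sqrt{2\varepsilon+\varepsilon^2}.$$

### B. Problem definition

The following problems are posed in [6]. Both range over the sets $\mathcal X$ for which $(\mathcal X,r^*)$ is $(\delta,\varepsilon)$-complete.

**Problem 1** (Sample complexity). Minimize $|\mathcal X\cap\mathcal B_{r^*}|$.

**Problem 2** (Collision-check complexity). Minimize $CC_{\mathcal X}=\sum_{x\in\mathcal X\cap\mathcal B_{r^*}}\|x\|$.

## III. Lattice-based sample sets

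### A. Useful lattices

All lattices have full rank. We write $\Delta_\Lambda$ for the covolume of $\Lambda$ and $f_\Lambda=\max_p\operatorname{dist}(p,\Lambda)$ for its covering radius. Thus $\Theta(\Lambda)=V_df_\Lambda^d/\Delta_\Lambda$.

**Definition 2.** The *cylinder radius* of a set $\mathcal X$ and the *line density* of a lattice $\Lambda$ are
$$g_{\mathcal X}=\sup_{\text{lines }\ell}\operatorname{dist}(\ell,\mathcal X),\qquad \tau(\Lambda)=\frac{V_d\,g_\Lambda^d}{\Delta_\Lambda}.$$

The line density is invariant under scaling. Let $\mathbf 1$ denote the all-ones vector. With the normalizations of [6], $D_d^*=\mathbb Z^d\cup(\mathbb Z^d+\frac12\mathbf 1)$, and $A_d^*$ is the orthogonal projection of $\mathbb Z^{d+1}$ onto $\mathbf 1^\perp\cong\mathbb R^d$. Their covolumes are $1/2$ and $(d+1)^{-1/2}$. We also use $E_7^*$ and $E_8$, with covolumes $2^{-1/2}$ and $1$ [18].

**Proposition 1.** For $d\ge2$ and $n=d+1$,
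$$g_{\mathbb Z^d}^2=\frac{d-1}4,\qquad g_{D_d^*}^2=\frac{d-1}8,\qquad g_{A_d^*}^2=\frac1{12}\left(n-\frac1{\lfloor n/2\rfloor}-\frac1{\lceil n/2\rceil}\right).$$
Moreover, $g_{E_7^*}^2=3/4$ and $g_{E_8}^2=7/8$.

The proof is in Appendix A.

### B. A sharper completeness–cover relation

We begin with a necessary condition.

**Lemma 1.** If $(\mathcal X,r)$ is $(\delta,\varepsilon)$-complete, then $g_{\mathcal X}\le\sigma r/2$.

*Proof.* Take $\mathcal C_f=\mathbb R^d$, and place $q_s,q_g$ on a given line $\ell$ at distance $L>r$. They are not adjacent, so some $x\in\mathcal X$ satisfies
$$\|x-q_s\|+\|x-q_g\|\le(1+\varepsilon)L.$$
This inequality defines a spheroid with axis $\ell$ and semi-axes $(1+\varepsilon)L/2$ and $\sigma L/2$. Hence $\operatorname{dist}(\ell,\mathcal X)\le\sigma L/2$. Let $L\downarrow r$. ∎

For the converse, we separate the total displacement of a sample from its sideways displacement.

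**Definition 3.** For $a\ge\beta>0$, a set $\mathcal X$ is an $(a,\beta)$-*cover* if, for every point $p$ and every line $\ell$ through $p$, some $x\in\mathcal X$ satisfies $\|x-p\|\le a$ and $\operatorname{dist}(x,\ell)\le\beta$.

A $\beta$-cover is the same as a $(\beta,\beta)$-cover. We will cut a path into windows of length $S>0$, where
$$\frac{\beta^2}{\sigma^2}+\frac{a^2-\beta^2}{(1+\varepsilon)^2}\le\frac{S^2}4, \tag{1}$$
and choose one sample per window. At a bend, the sample nearest to the path can add a length proportional to its displacement. The next lemma avoids this loss by first moving toward the inside of the bend.

**Lemma 2.** Let $\mathcal X$ be an $(a,\beta)$-cover and assume (1). Suppose that $\|p-q\|,\|p-q'\|\le S/2$, and put $m=(q+q')/2$. Then there are $c\in\overline{pm}$ and $z\in\mathcal X$ such that
$$\|c-p\|\le a,\qquad\|z-c\|\le a,\qquad\|z-q\|+\|z-q'\|\le(1+\varepsilon)S.$$

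*Proof.* Let $h=\|q-q'\|\le S$, and put
$$R_1=(1+\varepsilon)S/2,\qquad R_2=\sqrt{R_1^2-h^2/4}.$$
Then $\sigma S/2\le R_2\le R_1$. Split each vector $u$ into components parallel and perpendicular to $q'-q$, using any axis if $q=q'$. Define a norm by
$$\|u\|_*^2=\frac{\|u_\parallel\|^2}{R_1^2}+\frac{\|u_\perp\|^2}{R_2^2}.$$
The last inequality of the lemma is equivalent to $\|z-m\|_*\le1$. It holds with $p$ in place of $z$, so $\|p-m\|_*\le1$.

Set
$$\lambda=\left(\frac{\beta^2}{R_2^2}+\frac{a^2-\beta^2}{R_1^2}\right)^{1/2},\qquad c=p+\lambda(m-p).$$
By (1), $\lambda\le1$. The parallelogram law gives $\|p-m\|^2\le(S^2-h^2)/4\le R_2^2$. Hence $\|c-p\|\le\lambda R_2\le a$.

The cover property provides $z=c+u\in\mathcal X$ with $\|u\|\le a$ and $\|u_\perp\|\le\beta$. Then
$$\|u\|_*^2=\frac{\|u\|^2}{R_1^2}+\|u_\perp\|^2\left(\frac1{R_2^2}-\frac1{R_1^2}\right)\le\lambda^2.$$
Therefore $\|z-m\|_*\le(1-\lambda)\|p-m\|_*+\lambda\le1$. ∎

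The next lemma keeps long edges free.

**Lemma 3.** Let $p,p'$ be joined by a $\delta$-clear arc of length at most $S$. If $\eta\ge0$ and $S^2\le8\delta(\delta-\eta)$, then every point within $\eta$ of $\overline{pp'}$ is free.

*Proof.* Let $h=\|p-p'\|$. If $h^2/4\le\delta^2-\eta^2$, then by Pythagoras every such point lies in $\mathcal B_\delta(p)\cup\mathcal B_\delta(p')$.

Otherwise,
$$(S^2-h^2)/4\le2\delta(\delta-\eta)-(\delta^2-\eta^2)=(\delta-\eta)^2.$$
Let $\gamma_t$ be the point at fraction $t$ of the arc's length. Then
$$\begin{aligned}\|\gamma_t-(1-t)p-tp'\|^2&=(1-t)\|\gamma_t-p\|^2+t\|\gamma_t-p'\|^2-t(1-t)h^2\\&\le t(1-t)(S^2-h^2).\end{aligned} \tag{2}$$
So every point of the chord is within $\delta-\eta$ of the arc, and the claim follows. ∎

**Proposition 2.** Let $\mathcal X$ be an $(a,\beta)$-cover. Assume (1) and at least one of the conditions
$$\text{(A)}\quad a^2+S^2/2\le\delta^2,\qquad\qquad\text{(B)}\quad S^2\le8\delta(\delta-2a).$$
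Then $(\mathcal X,S+2a)$ is $(\delta,\varepsilon)$-complete.

*Proof.* Let $\gamma:[0,L]\to\mathbb R^d$ be a $\delta$-clear solution parametrized by length. Since $\mathcal X$ is locally finite, it suffices to find a roadmap path of length at most $(1+\varepsilon)L$ for every such $\gamma$. Either condition gives $S^2\le8\delta^2$. So if $L<S$, Lemma 3 with $\eta=0$ provides a direct edge.

Otherwise let $k=\lfloor L/S\rfloor$ and $s_i=(L-kS)/2+iS$. Put
$$q_i=\gamma(s_i)\quad(0\le i\le k),\qquad p_i=\gamma(s_i-S/2)\quad(1\le i\le k).$$
Apply Lemma 2 to $q_{i-1},p_i,q_i$ to obtain $c_i$ and $z_i$. Set $p_0=c_0=z_0=q_s$ and $p_{k+1}=c_{k+1}=z_{k+1}=q_g$. We show that $z_0,\dots,z_{k+1}$ is the required path.

*Length.* Inserting $q_i$ between $z_i$ and $z_{i+1}$ gives
$$\sum_{i=0}^k\|z_{i+1}-z_i\|\le(L-kS)+k(1+\varepsilon)S\le(1+\varepsilon)L.$$

*Connection radius.* Both $c_i$ and $c_{i+1}$ lie in $\mathcal B_{S/2}(q_i)$, by convexity of this ball. Hence $\|z_{i+1}-z_i\|\le S+2a$.

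*Freeness under (B).* We have $\|z_i-p_i\|\le2a$, and the arc from $p_i$ to $p_{i+1}$ has length at most $S$. Lemma 3 applies with $\eta=2a$.

*Freeness under (A).* The point $c$ of Lemma 2 is the average of $q,p,q'$ with weights $\lambda/2,\,1-\lambda,\,\lambda/2$. Thus each of $c_i,c_{i+1}$ is the mean of a finitely supported random point $P$ of $\gamma$ with
$$\mathbb E\|P-q_i\|^2\le(1-\lambda)S^2/4+\lambda S^2/2\le S^2/2.$$
For $c_0$ and $c_{k+1}$ we take $P$ constant. By mixing the two distributions, every $c\in\overline{c_ic_{i+1}}$ is also the mean of a random point $P$ of $\gamma$ with $\mathbb E\|P-q_i\|^2\le S^2/2$. Each $y\in\overline{z_iz_{i+1}}$ is within $a$ of such a $c$, so
$$\mathbb E\|y-P\|^2=\|y-c\|^2+\mathbb E\|P-c\|^2\le a^2+S^2/2\le\delta^2.$$
Hence $y$ is within $\delta$ of a point of $\gamma$. ∎

Taking $a=\beta$ and $S=2\beta/\sigma$ in case (A) gives an explicit criterion.

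**Corollary 1.** For any $\delta,\varepsilon,r>0$, a $\beta$-cover is $(\delta,\varepsilon)$-complete with radius $r$ provided that
$$\beta\le\min\left\{\frac{\sigma r}{2(1+\sigma)},\ \frac{\delta\sigma}{\sqrt{\sigma^2+2}}\right\}.$$

At $r=r^*$ the first term always exceeds $\beta^*$, because $\sigma>\varepsilon$. The second exceeds $\beta^*$ exactly when $\varepsilon<2$. For $\varepsilon=0.1$, the admissible covering radius grows from about $0.0995\,\delta$ to about $0.308\,\delta$. In dimension six this divides the density of each sample set of [6] by more than $800$.

### C. From lattices to optimally scaled sample sets

It remains to show that a lattice is an $(a,\beta)$-cover with $\beta$ exactly equal to $g_\Lambda$. Call a line *rational* if it is parallel to a nonzero lattice vector. The first assertion below is due to Kannan and Lovász [13]; we recover it while proving the second.

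**Lemma 4.** For a lattice $\Lambda$, the supremum defining $g_\Lambda$ may be restricted to rational lines. Moreover, $\Lambda$ is an $(a_\Lambda,g_\Lambda)$-cover for some finite $a_\Lambda$.

*Proof.* Let $g>0$ be the supremum over rational lines. We find $T$ such that every segment $p+[-T,T]e$, with $\|e\|=1$, comes within $g$ of $\Lambda$. Both claims then follow, with $a_\Lambda=T+g$. By compactness of the sphere, it suffices to find $T$ for all $p$ and all $e$ near a given direction $e_0$.

*Rational $e_0$.* Write $e_0=v/\|v\|$ with $v\in\Lambda$. The closed cylinders of radius $g$ about the lines $x+\mathbb Rv$, $x\in\Lambda$, cover space. The projection of $\Lambda$ along $v$ is a lattice. Hence there is $M$ such that at most $M$ distinct cylinders come within distance $1$ of any line $p+\mathbb Rv$.

Put $T=M\|v\|$. For $e$ near $e_0$, we have $\langle e,e_0\rangle\ge1/2$ and the segment stays within $1$ of $p+\mathbb Rv$. One cylinder therefore contains a subsegment of length $2\|v\|$. Its projection onto the axis of that cylinder has length at least $\|v\|$, so it contains a lattice point. This point is within $g$ of the segment.

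*Irrational $e_0$.* By Kronecker's theorem, the closure of $\Lambda+\mathbb Re_0$ is $\Lambda+W$, where $W$ is the smallest subspace that contains $e_0$ and is spanned by lattice vectors. Here $\dim W\ge2$.

Suppose that $\operatorname{dist}(p+\mathbb Re_0,\Lambda)\ge g$ for some $p$. Then $\operatorname{dist}(p+W,\Lambda)\ge g$. Project along a nonzero $v\in W\cap\Lambda$. The projected lattice has covering radius at most $g$, so every point of the image of $p+W$ is at distance exactly $g$ from it. That image contains a line, and countably many spheres cannot cover a line. This is a contradiction.

So for each $p$ there are $t\in\mathbb R$ and $x\in\Lambda$ with $\|p+te_0-x\|<g$. This strict inequality survives small changes of $p$ and $e_0$. Compactness of $\mathbb R^d/\Lambda$ now gives $T$ and a neighborhood of $e_0$. ∎

**Theorem 1** (Optimal scale). Let $\Lambda\subset\mathbb R^d$ be a lattice and let $\delta,\varepsilon,r,w>0$.

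1. If $(w\Lambda,r)$ is $(\delta,\varepsilon)$-complete, then $r/w\ge2g_\Lambda/\sigma$.
2. Suppose that $r\le5\delta/2$ and $\sigma\le g_\Lambda/(12a_\Lambda)$. If $r/w\ge2g_\Lambda/\sigma+4a_\Lambda$, then $(w\Lambda,r)$ is $(\delta,\varepsilon)$-complete.

In particular, as $\varepsilon\to0$, the supremum of the scales $w$ for which $(w\Lambda,r^*)$ is $(\delta,\varepsilon)$-complete equals
$$\frac{\delta\sqrt{2\varepsilon}}{g_\Lambda}\left(1+O_\Lambda(\sqrt\varepsilon)\right).$$

*Proof.* Part 1 is Lemma 1. For part 2, write $g=g_\Lambda$ and $a=a_\Lambda$. The set $w\Lambda$ is a $(wa,wg)$-cover. The choice $S=2w(g/\sigma+a)$ satisfies (1) for this cover, and $S+2wa\le r$. Furthermore,
$$2wa\le\frac{a\sigma r}{g}\le\frac{5\delta}{24},\qquad\text{so}\qquad S^2\le\frac{25}{4}\delta^2<\frac{19}3\delta^2\le8\delta(\delta-2wa).$$
Thus case (B) of Proposition 2 applies. The final statement follows from $r^*=2\delta(1+O(\varepsilon))$ and $\sigma=\sqrt{2\varepsilon}\,(1+O(\varepsilon))$. ∎

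Together with Proposition 1, this gives the asymptotically optimal scale of each of the three lattices in [6, Theorem 1].

## IV. Sample complexity

Let $N_\Lambda(\varepsilon)$ be the optimum of Problem 1 over the rescalings of $\Lambda$. Let $N_d(\varepsilon)$ be the optimum over all lattices in $\mathbb R^d$, whose shape may depend on $\varepsilon$. Put $\tau_d=\inf_\Lambda\tau(\Lambda)$.

**Theorem 2** (Optimal sample complexity). For fixed $d$ and $\Lambda$, as $\varepsilon\to0$,
$$N_\Lambda(\varepsilon)=\tau(\Lambda)\left(\frac2\varepsilon\right)^{d/2}\left(1+O_\Lambda(\sqrt\varepsilon)\right),\qquad N_d(\varepsilon)=(\tau_d+o(1))\left(\frac2\varepsilon\right)^{d/2},$$
and $\tau_d>0$. Changing the connection radius cannot lower these leading terms: if $\sigma<1$, then every $(\delta,\varepsilon)$-complete pair $(\Lambda,r)$ satisfies
$$|\Lambda\cap\mathcal B_r|\ge\tau(\Lambda)\,(2/\sigma-2)^d. \tag{3}$$

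*Proof.* Each Voronoi cell has volume $\Delta_\Lambda$ and lies within $f_\Lambda$ of its center. Comparing volumes gives, for $\theta\ge0$,
$$\frac{V_d}{\Delta_\Lambda}\max\{\theta-f_\Lambda,0\}^d\le|\Lambda\cap\mathcal B_\theta|\le\frac{V_d}{\Delta_\Lambda}(\theta+f_\Lambda)^d. \tag{4}$$
We have $|w\Lambda\cap\mathcal B_{r^*}|=|\Lambda\cap\mathcal B_\theta|$ with $\theta=r^*/w$. By Theorem 1, the infimum of the admissible $\theta$ is $2g_\Lambda/\sigma+O_\Lambda(1)$. This proves the formula for $N_\Lambda$.

For a lower bound that is uniform in $\Lambda$, we show that
$$f_\Lambda\le2g_\Lambda. \tag{5}$$
Let $v$ be a shortest nonzero vector of $\Lambda$, and let $\Lambda'$ be the projection of $\Lambda$ along $v$. Then $f_{\Lambda'}\le g_\Lambda$. Rounding first in $\Lambda'$ and then along $v$ gives $f_\Lambda^2\le g_\Lambda^2+\|v\|^2/4$.

Let $u$ be a shortest nonzero vector of $\Lambda'$. It lifts to a lattice vector whose component along $v$ has length at most $\|v\|/2$, so $\|u\|^2\ge3\|v\|^2/4$. Also $\|u\|/2=\operatorname{dist}(u/2,\Lambda')\le g_\Lambda$. Together these give $f_\Lambda^2\le7g_\Lambda^2/3$, which implies (5).

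Lemma 1, (4) and (5) yield (3). They also give the lower bound on $N_d$. The upper bound follows by fixing a lattice with $\tau(\Lambda)$ arbitrarily close to $\tau_d$. Finally, (5) gives $\tau(\Lambda)\ge2^{-d}\Theta(\Lambda)\ge2^{-d}$. ∎

**Discussion.** For lattices and small $\varepsilon$, Problem 1 is thus G. Fejes Tóth's problem: find the thinnest lattice arrangement of balls that meets every line.

In the plane, $g_\Lambda=\Delta_\Lambda/(2\|v\|)$ for a shortest vector $v$. Lagrange's bound $\|v\|^2\le2\Delta_\Lambda/\sqrt3$ gives $\tau_2=\sqrt3\,\pi/8$, attained by $A_2^*$. Bambah and Woods [14] proved that $\tau_3=9\pi/32$, attained by the face-centered cubic lattice (FCC). Hence
$$N_2(\varepsilon)\sim\frac{\sqrt3\,\pi}{4}\,\varepsilon^{-1},\qquad N_3(\varepsilon)\sim\frac{9\sqrt2\,\pi}{16}\,\varepsilon^{-3/2}.$$

The table lists rounded values of $\tau$, taken from Proposition 1 and [14].

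| $d$ | $\mathbb Z^d$ | $D_d^*$ | $A_d^*$ | Better lattice |
|---|---|---|---|---|
| 2 | 0.785 | 0.785 | 0.680 | none exists |
| 3 | 1.481 | 1.047 | 1.047 | FCC: 0.884 |
| 7 | 19.53 | 3.452 | 2.579 | $E_7^*$: 2.441 |
| 8 | 38.07 | 4.758 | 3.138 | $E_8$: 2.379 |

Each lattice in the last column has a *larger* covering density than $A_d^*$ [18]. Covering density therefore ranks these lattices in the wrong order when $\varepsilon$ is small.

In high dimension the gap is exponential. Proposition 1 gives $\tau(A_d^*)=(\pi e/6+o(1))^{d/2}$, whereas $\tau_d\le\inf_\Lambda\Theta(\Lambda)\le d(\log d)^{O(1)}$ by [7].

## V. Collision-check complexity

**Theorem 3** (Optimal collision-check complexity). For fixed $d$ and $\Lambda$, as $\varepsilon\to0$, the optimum of Problem 2 over the rescalings of $\Lambda$ is
$$\frac d{d+1}\,r^*\,\tau(\Lambda)\left(\frac2\varepsilon\right)^{d/2}\left(1+O_\Lambda(\sqrt\varepsilon)\right).$$
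The optimum over all lattices is $\frac d{d+1}\,r^*(\tau_d+o(1))(2/\varepsilon)^{d/2}$.

*Proof.* Let $\theta=r^*/w$ and $n(t)=|\Lambda\cap\mathcal B_t|$. For a complete scale, Lemma 1 and (5) give $f_\Lambda/\theta\le\sigma$. So by (4), for $0\le t\le\theta$,
$$n(t)=\frac{V_d}{\Delta_\Lambda}\left(t^d+O_d(\sigma\theta^d)\right).$$
Partial summation yields
$$CC_{w\Lambda}=w\left(\theta\, n(\theta)-\int_0^\theta n(t)\,dt\right)=\frac d{d+1}\,r^*\,\tau(\Lambda)\left(\frac\theta{g_\Lambda}\right)^d\left(1+O_d(\sigma)\right),$$
uniformly in $\Lambda$. By Theorem 1, $\theta/g_\Lambda\ge2/\sigma$ always holds, and $\theta/g_\Lambda=2/\sigma+O_\Lambda(1)$ is admissible. Both claims follow. ∎

**Discussion.** The upper bound in [6, Theorem 3] has order $\delta\varepsilon^{-d}$. The optimum over lattices has order $\delta\varepsilon^{-d/2}$, and the same lattices are asymptotically optimal for both problems.

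## VI. Algorithmic implications

The results above change only the lattice and its scale. They therefore apply to any planner that finds a shortest path in the roadmap, including the implicit A* search of [6]. We consider two further ways to reduce the number of samples.

### A. Long queries

The obstruction in Lemma 1 is a short query whose endpoints need not be lattice points. Long queries have a better constant, but they depend on the same invariant.

For the pair $(w\Lambda,r)$, take the supremum of the ratio of roadmap distance to $\mathrm{OPT}_\delta$ over all problems with $L\le\mathrm{OPT}_\delta<\infty$. Let $\operatorname{str}(w)$ be the limit of this supremum as $L\to\infty$.

**Theorem 4.** Fix $\Lambda$, $\delta>0$ and $0<r\le5\delta/2$. As $w\to0$,
$$\operatorname{str}(w)=1+(1+o(1))\,\frac{(wg_\Lambda)^2}{2r^2}.$$

The proof is in Appendix B. Over all queries, Theorem 1 gives an excess stretch asymptotic to $2(wg_\Lambda)^2/r^2$. In the limit of long queries and small stretch, one may therefore double the scale, and the ranking of lattices is unchanged.

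### B. Unions of lattices

A general sample set need not look the same near every point, so we measure it by $\bar N(\mathcal X)=\sup_p|\mathcal X\cap\mathcal B_{r^*}(p)|$. The construction below assigns a lattice to each range of directions, as in Peres's dense forest; see [16].

**Theorem 5.** Fix $d\ge2$, let $\varepsilon$ be sufficiently small, and use the radius $r=r^*$.

1. Every $(\delta,\varepsilon)$-complete set has $\bar N=\Omega_d(\varepsilon^{-(d-1)/2})$.
2. Some $(\delta,\varepsilon)$-complete union of $d$ lattices has $\bar N=O_d(\varepsilon^{-(d-1)/2})$.
3. Every $(\delta,\varepsilon)$-complete union of fewer than $d$ translated lattices has $\bar N=\Omega_d(\varepsilon^{-d/2})$.

*Proof.* For part 1, take $L=1.1r$ in the proof of Lemma 1. The ball $\mathcal B_r$ contains $\Omega_d(\sigma^{1-d})$ disjoint parallel copies of the resulting spheroid, and each contains a sample.

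For part 2, let $\Lambda_j$ be the rectangular lattice with spacing $h=r/(50\sqrt d)$ in coordinate $j$ and spacing $\sigma r/(2\sqrt d)$ in the other coordinates. A unit vector $e$ has $|e_j|\ge1/\sqrt d$ for some $j$. So the line $p+\mathbb Re$ reaches a point with $x_j\in h\mathbb Z$ within distance $r/100$ of $p$. That point is within $\sigma r/4$ of $\Lambda_j$.

For $\sigma\le1/25$, the union of the $\Lambda_j$ is therefore an $(r/50,\sigma r/4)$-cover. Since $r\le5\delta/2$, the choice $S=0.96r$ satisfies (1) and (B), so Proposition 2 gives completeness. Each $r$-ball contains $O_d(\sigma^{1-d})$ points of the union.

For part 3, let $\mathcal X=\bigcup_{j=1}^k(\Lambda_j+t_j)$ with $k<d$. Averaging over centers gives $V_dr^d/\Delta_{\Lambda_j}\le\bar N$. By Minkowski's theorem, the dual of $\Lambda_j$ contains a nonzero vector $\xi_j$ with $\|\xi_j\|\le C_d\bar N^{1/d}/r$. Since $k<d$, some unit vector $e$ is orthogonal to all the $\xi_j$.

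The points $p$ with $\operatorname{dist}(\langle\xi_j,p-t_j\rangle,\mathbb Z)<1/(4k)$ form a set of density $1/(2k)$. Hence some $p$ avoids all $k$ of these sets. For this $p$,
$$\operatorname{dist}(p+\mathbb Re,\mathcal X)\ge\frac{r}{4kC_d\bar N^{1/d}}.$$
Lemma 1 now gives $\bar N=\Omega_d(\sigma^{-d})$. ∎

## VII. Limitations and future work

**Large stretch.** The optimality results concern fixed $d$ and $\varepsilon\to0$. Lemma 4 obtains $a_\Lambda$ by compactness and gives no general numerical bound for it. Corollary 1 is explicit, but it improves the scale of [6] only for $\varepsilon<2$. We ran no experiments, and our results do not rank lattices at the value $\varepsilon=10$ used in the main experiments of [6].

**Optimal lattices.** We do not determine $\tau_d$ for $d\ge4$. In particular, we do not claim that $E_7^*$ or $E_8$ is optimal. The leading constant for arbitrary sample sets is also left open.

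**Non-Euclidean systems.** The proofs rely on straight edges and Euclidean length. Other costs and differential constraints would need a replacement for Lemma 2.

## Appendix

### A. Proof of Proposition 1

Write $|t|_{\mathbb Z}=\operatorname{dist}(t,\mathbb Z)$ and $\varphi(m)=(m-1/m)/12$.

**Lemma 5.** For real $y_1,\dots,y_m$ and nonzero integers $v_1,\dots,v_m$,
$$\min_s\sum_{i=1}^m|y_i+sv_i|_{\mathbb Z}^2\le\varphi(m).$$
Equality holds when $v_i=1$ and $y_i=i/m$ for all $i$.

*Proof.* Call the sum $G(s)$. Its mean over $\mathbb R/\mathbb Z$ is $m/12$. Put $K=\sum|v_i|$ and $Q=\sum v_i^2$, so that $K^2\le mQ$.

The nearest integers change at no more than $K$ points, which cut the circle into arcs of lengths $l_j$. On each arc, $G$ agrees with a parabola $\sum_i(y_i+sv_i-z_i)^2$ for fixed integers $z_i$. This parabola has leading coefficient $Q$. It is at least $G$ on all of $\mathbb R$, so its minimum is at least $\min G$. Integrating over the arcs gives
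$$\frac m{12}\ge\min G+\frac Q{12}\sum_jl_j^3\ge\min G+\frac Q{12K^2}\ge\min G+\frac1{12m}.$$

In the stated special case, for every $s$ the signed residues form an arithmetic progression with $m$ terms and difference $1/m$. Their sum of squares is at least $m$ times their variance, which equals $\varphi(m)$. ∎

By Lemma 4, upper bounds need only be checked on rational lines.

*The lattice $\mathbb Z^d$.* Every line contains a point with an integer coordinate. Such a point has squared distance at most $(d-1)/4$ from $\mathbb Z^d$. The line $(t,\frac12,\dots,\frac12)$ attains this value.

*The lattice $A_d^*$.* A rational line is the projection onto $\mathbf 1^\perp$ of a line $y+\mathbb Rv$, where $v\in\mathbb Z^n$ is not constant. Its squared distance from $A_d^*$ is
$$\min_{s,t}\sum_{i=1}^n|y_i+t+sv_i|_{\mathbb Z}^2.$$
After subtracting $v_1\mathbf 1$ from $v$, exactly $k$ entries vanish, for some $1\le k<n$. Use Lemma 5 to choose $t$ for these $k$ coordinates, and then to choose $s$ for the others. This bounds the minimum by $\varphi(k)+\varphi(n-k)$.

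Equality holds when $v$ is a $0/1$ vector and the $y_i$ are equally spaced modulo $1$ within each of the two groups. The bound is largest for $k=\lfloor n/2\rfloor$, which gives the stated value.

*The lattice $D_d^*$.* Write the line as $y+\mathbb Ru$, with $u$ rational and $\max_i|u_i|=1$. Let $I=\{i:|u_i|=1\}$ and $m=|I|$. By Lemma 5, we may slide $y$ along the line so that
$$\sum_{i\in I}|y_i|_{\mathbb Z}^2\le\varphi(m)\le\frac{m-1}8.$$
For $j\in\mathbb Z$, the squared distance from $y+ju/2$ to the coset $\mathbb Z^d+\frac j2\mathbf 1\subset D_d^*$ is
$$\sum_i\left|y_i+j(u_i-1)/2\right|_{\mathbb Z}^2.$$

The terms with $i\in I$ do not depend on $j$. For $i\notin I$, the argument cycles through $b\ge2$ equally spaced residues. Their representatives in $[-\frac12,\frac12)$ have variance $(b^2-1)/(12b^2)$, and their mean is at most $1/(2b)$ in absolute value. So the term has average at most $\frac1{12}+\frac1{6b^2}\le\frac18$. Some $j$ therefore gives a total of at most $(d-1)/8$.

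For equality, use the line $(t,y')$ if $d$ is odd and the line $(t,t+\frac12,y')$ if $d$ is even. In both cases, half the entries of $y'$ are $0$ and half are $\frac12$. These entries contribute $1/8$ each on average, for either coset. In the even case the first two coordinates contribute a further $1/8$, since $x_1-x_2\in\mathbb Z$ on $D_d^*$.

*The lattices $E_8$ and $E_7^*$.* Every line meets a facet of a Delaunay cell. If the vertices of the facet lie on a sphere of radius $\rho$, then each point $y$ of the facet is within $\rho$ of a vertex. Indeed, writing $y$ as the mean of a random vertex $P$ gives $\mathbb E\|P-y\|^2\le\rho^2$. We use the following descriptions of the cells [18], [19].

The cells of $E_8$ are regular simplices and cross-polytopes with edge length $\sqrt2$. Their facets are regular $7$-simplices, for which $\rho^2=7/8$.

The cells of $E_7^*$ are congruent to the convex hull of the points $\pm(e_i-\frac18\mathbf 1)$ in $\mathbf 1^\perp\subset\mathbb R^8$, where the $e_i$ are the standard basis vectors. These points have squared norm $7/8$. The polar of this cell is $[-1,1]^8\cap\mathbf 1^\perp$, whose vertices are the balanced $\pm1$ vectors. So each facet is at squared distance $1/8$ from the center, and $\rho^2=3/4$.

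Both bounds are attained. The projection of $E_8$ along a root is $E_7^*$, whose squared covering radius is $7/8$. The projection of $E_7^*$ along a root of $E_7$ is $D_6^*$, whose squared covering radius is $3/4$ [18]. ∎

### B. Proof of Theorem 4

*Lower bound.* Let $e$ be a rational unit direction, and project $w\Lambda$ along $e$. Let $y\perp e$ be a point at maximal distance from the projected lattice, translated so that $0$ is a nearest lattice point. Then $\langle u,y\rangle\le\|u\|^2/2$ for every projected lattice vector $u$.

A lattice edge $x=te+u$ with $\|x\|\le r$ has $t\le\|x\|-\|u\|^2/(2r)$. Therefore
$$\langle x,\ e+y/r\rangle\le\|x\|.$$
Consider an obstacle-free query of length $L>2r$ in the direction $e+y/r$. All edges of a shortest roadmap path, except possibly the first and last, are lattice vectors. Summing over them shows that the path has length at least $(L-2r)\sqrt{1+\|y\|^2/r^2}$. By Lemma 4, the supremum of $\|y\|$ over $e$ is $wg_\Lambda$. Hence $\operatorname{str}(w)\ge\sqrt{1+(wg_\Lambda/r)^2}$.

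*Upper bound.* Fix $0<\rho<r$ and an integer $M\ge2$. Choose $0<\eta<\rho$ with $\rho+2\eta\le r$ and $\rho^2\le8\delta(\delta-\eta)$. On a $\delta$-clear solution $\gamma$ parametrized by length, mark the points $p_j=\gamma((j-\frac12)\rho)$. By Lemma 3, any samples $z_j$ with $\|z_j-p_j\|\le\eta$ form a roadmap path from $q_s$ to $q_g$.

Cut $\gamma$ into blocks of length $M\rho$ and a shorter remainder. On the remainder we use nearest samples, at an additive cost bounded independently of the length of $\gamma$.

Consider a block with endpoints $q,q'$, and number its marks $p_1,\dots,p_M$. By the triangle inequality, it suffices to bound the length of the polygon $q,z_1,\dots,z_M,q'$. Put
$$h=\|q-q'\|,\qquad t_j=(j-\tfrac12)/M,\qquad m_j=q+t_j(q'-q).$$
By (2), $\|p_j-m_j\|\le\frac12\sqrt{M^2\rho^2-h^2}$.

*Case 1: $M^2\rho^2-h^2\ge\eta^2$.* Move each $p_j$ a fraction $\lambda=\eta/(M\rho)$ of the way to $m_j$. Each point moves by at most $\eta/2$. By convexity, the resulting polygon has length at most $M\rho-\lambda(M\rho-h)$. The saving is at least $\eta^3/(2M^2\rho^2)$.

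Rounding to nearest samples moves each point by at most $wf_\Lambda$ and adds at most $2Mwf_\Lambda$ to the length. For small $w$, we therefore have $\|z_j-p_j\|\le\eta$, and the polygon is no longer than $M\rho$.

*Case 2: $M^2\rho^2-h^2<\eta^2$.* Now $\|p_j-m_j\|\le\eta/2$ and $h\ge(M-1)\rho$. Put $z_0=q$ and $t_0=0$. Given $z_{j-1}$, let $c_j$ divide the segment $\overline{z_{j-1}q'}$ in the ratio $(t_j-t_{j-1}):(1-t_j)$. By Lemma 4, choose a sample $z_j$ within $wa_\Lambda$ of $c_j$ and within $wg_\Lambda$ of the line through this segment. Induction gives $\|z_j-m_j\|\le jwa_\Lambda$, which is at most $\eta/2$ for small $w$.

Using $\sqrt{l^2+b^2}\le l+b^2/(2l)$ on both sides of $z_j$, we obtain
$$\|z_{j-1}-z_j\|+\|z_j-q'\|-\|z_{j-1}-q'\|\le(1+O(w))\frac{(wg_\Lambda)^2}{2h}\left(\frac1{t_j-t_{j-1}}+\frac1{1-t_j}\right).$$
The implied constant depends only on $M$, $\rho$ and $\Lambda$. The left sides sum to the length of the polygon minus $h$. The last factors on the right sum to $M^2+O(M\log M)$.

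In both cases, dividing by the block length $M\rho$ gives
$$\limsup_{w\to0}\frac{\operatorname{str}(w)-1}{(wg_\Lambda)^2}\le\frac{1+O(\log M/M)}{2\rho^2}.$$
Let $M\to\infty$ and $\rho\uparrow r$. ∎
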